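# On Outcome Weighted Learning without a Covariate Density: Matching Bounds under Random Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle theory of penalized outcome weighted learning assumes that the covariates have densities, yet many clinical and genomic covariates are discrete. We study the cost of removing this assumption. We consider a balanced trial with $d$ nondegenerate, light-tailed covariates and a bounded outcome that is an increasing function of a Gaussian linear model. Errors are averaged over interaction coefficients drawn uniformly from a spherical shell.

For every such covariate law and $n\ge Cd^5$, outcome weighted learning estimates the population hinge coefficients with mean error at most $Cd/\sqrt n$. The usual rate $\sqrt{d/n}$ can be unattainable. Let $1/d\le\eta\le c$, and suppose that the covariate values of probability below $d^3e^{C/\eta}n^{-1/2}$ have total weight at most $\eta$. Then every estimator has mean error at least $c\sqrt{d/(\eta n)}$. This bound concerns fixed or slowly growing $d$, and explicit designs without an intercept attain it throughout the range of $\eta$. For i.i.d. finite-valued covariates, the optimal mean error has exact order $d/\sqrt n$ once $d$ is large and $\log n$ exceeds twice their total entropy by a fixed factor.

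**Keywords:** Discrete covariates; Lower bound; Personalized medicine; Support vector machine

## 1. Introduction

Patients respond differently to the same therapy, and an individualized treatment rule uses baseline information to choose among therapies. Much of this information is discrete: genotypes, diagnoses and questionnaire items. A theory of estimated treatment rules should therefore cover trials in which many patients share the same covariate value.

Zhao et al. (2012) introduced outcome weighted learning (OWL), which fits a rule by minimizing a weighted hinge loss. Song et al. (2015) added the SCAD penalty of Fan & Li (2001) to obtain penalized OWL (POWL). They state root-$n$ consistency and an oracle property in fixed dimension, assuming continuous densities.

Similar assumptions underlie the theory of the linear support vector machine (Koo et al., 2008; Park et al., 2012). In growing dimension, Zhang et al. (2016) and Wang et al. (2019) obtain the rate $\sqrt{d/n}$ from densities and a Hessian bounded away from zero. Chang et al. (2026) allow some discrete components in fixed dimension.

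At the other extreme, a finitely supported design gives a piecewise linear stochastic program. A unique solution of such a program is recovered exactly with probability tending to one (Shapiro & Homem-de-Mello, 2000), at a sample size governed by a condition number (Shapiro et al., 2002). This suggests that discreteness helps. We know of no earlier result that gives the dependence on dimension for general covariate laws, or a lower bound that reflects their discreteness.

In this paper we give both, for the model of Section 2. In the spirit of smoothed analysis (Spielman & Teng, 2004), the treatment effects are random, while the covariate law is subject only to moment and boundedness conditions. We show that the mean error is always $O(d/\sqrt n)$ when $n\ge Cd^5$. Our main result is a lower bound of order $\sqrt{d/(\eta n)}$. It holds for all estimators and all designs in which rare covariate values have weight at most $\eta$, in the sense of Condition A2 below. For $d$ fixed or at most a small multiple of $\log n$, dropping the density assumption therefore costs a factor of order $d$ in sample size in the worst case.

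The reason is geometric. Common covariate values stick to the margin and hold the solution fixed in all but $O(\eta d)$ directions. The total sensitivity of the solution to the treatment effects is still of order $d$ on average, so the remaining directions must carry all of it.

Section 2 describes the estimator and the model. Section 3 states the results, Section 4 treats two families of designs, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Method

### 2.1. Outcome-Weighted Learning

We observe $n$ independent copies of $(X,A,R)$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of the covariates $X\in\mathbb R^d$, where $d\ge3$. One coordinate of $X$ may be an intercept. Put $Z=AX$. Up to a constant factor, the empirical and population objectives of linear OWL are

$$Q_n(\beta)=\frac1n\sum_{i=1}^nR_i(1-\beta'Z_i)_+,\qquad Q(\beta)=E\{R(1-\beta'Z)_+\}.$$

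As in Song et al. (2015), the target is $\beta^0=\arg\min Q$. It need not define the rule of highest value.

Let $\hat\beta$ minimize $Q_n$ over $|\beta|\le n$, where $|\cdot|$ is the Euclidean norm. The constraint only keeps moments finite. If $X$ lists the relevant covariates, then $\hat\beta$ is the oracle estimator that POWL aims to reproduce.

### 2.2. Random Treatment Effects

We assume that

$$R=g\{b(X)+A\theta'X+e\}, \tag{1}$$

where $e\sim N(0,1)$ is independent of $(X,A)$. For a constant $B$, the main effect satisfies $|b|\le B$. The link $g:\mathbb R\to[1,B]$ is twice continuously differentiable, with $0<g'\le B$ and $|g''|\le B$. The optimal rule is then $\operatorname{sign}(\theta'x)$.

Before the trial, $\theta$ is drawn uniformly from $\Theta=\{1\le|\theta|\le2\}$. Both $Q=Q_\theta$ and $\beta^0=\beta^0(\theta)$ are defined conditionally on $\theta$. Errors in the theorems are averaged over $\theta$ and the data. In the lower bounds, an estimator may be randomized and may use $g$, $b$ and the law of $X$.

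## 3. Theoretical Results

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and $g$ and may change between occurrences. We assume $n\ge Cd^5$ throughout.

- **A1** $E(XX')\succeq I/B$, $|X|\le B\sqrt d$, and $E\exp(|v'X|/B)\le2$ for every unit vector $v$.

**Theorem 1.** *Under model (1) and Condition A1, $\beta^0(\theta)$ is unique for almost every $\theta$, and*

$$E\{Q(\hat\beta)-Q(\beta^0)\}\le\frac{Cd}{n},\qquad E|\hat\beta-\beta^0|\le\frac{Cd}{\sqrt n}.$$

In this model, the consistency and sparsity conclusions of Song et al. (2015) also hold without densities.

**Corollary 1.** *Assume model (1) and A1, and let one coordinate of $X$ equal 1. Append bounded covariates $X^+$ with mean zero and nonsingular covariance, independent of $(X,A,e,\theta)$. Fix all these laws, and let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then any global minimizer of the SCAD-penalized objective equals $(\beta^0,0)+O_p(n^{-1/2})$. With probability tending to one, its penalized coordinates vanish exactly where those of $(\beta^0,0)$ do.*

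For the lower bound, let $q(x)=P(X=x)$ and

$$q_n(\eta)=d^3e^{C_0/\eta}n^{-1/2}.$$

Call $x$ *rare* if $q(x)<q_n(\eta)$, and *common* otherwise. Every point that is not an atom is rare.

- **A2** $E[(1+|v'X|)\,1\{X\text{ is rare}\}]\le\eta$ for every unit vector $v$.

**Theorem 2.** *There are constants $c_0,C_0>0$ with the following property. Under model (1) and Conditions A1–A2, with $1/d\le\eta\le c_0$, every estimator $\tilde\beta$ satisfies*

$$E|\tilde\beta-\beta^0|\ge c\sqrt{\frac d{\eta n}}.$$

The theorem covers POWL with any penalty and tuning rule, even when the relevant variables are known. Condition A2 holds for every finitely supported law once $n$ is large. Together, A1 and A2 force $d=O(\log^2n)$: some common value has norm at least $c\sqrt d$, and by A1 its probability is at most $2e^{-c\sqrt d}$.

## 4. Examples

### 4.1. Partly Continuous Covariates

The first example shows that Theorem 2 has the correct order for every $\eta$.

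**Theorem 3.** *Assume model (1), $d\ge C$ and $1/d\le\eta\le1$. Let $P_1$ be a finitely supported law satisfying A1, and let $P_S$ be uniform on the sphere of radius $\sqrt d$. If $X\sim(1-\eta)P_1+\eta P_S$, then*

$$E|\hat\beta-\beta^0|^2\le\frac{Cd}{\eta n}.$$

*If also $\eta\le c_0/2$ and every atom of $P_1$ has mass at least $2q_n(2\eta)$, then every estimator satisfies*

$$P\left\{|\tilde\beta-\beta^0|\ge c\sqrt{d/(\eta n)}\right\}\ge c.$$

If $P_1$ is uniform on $\{-1,1\}^d$, the condition on the atoms holds for all $n\ge e^{Cd}$. Taking $\eta=1/d$ shows that an error of the order in Theorem 1 is unavoidable with probability bounded away from zero.

The continuous part supplies curvature of order $\eta$. Inserting this into the usual sandwich formula would suggest a squared error of order $d/(\eta^2n)$, which is too large by a factor $1/\eta$.

### 4.2. Independent Discrete Covariates

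Let $X=(1,X_1,\dots,X_s)'$, where the $X_j$ are i.i.d. with mean zero, variance one and a fixed mass function $p$ of finite support. Standardized genotypes are an example. Let $h$ and $V$ be the mean and variance of $-\log p(X_1)$. Constants may now depend on $p$.

**Corollary 2.** *Assume model (1).*

*(a) Fix $\epsilon>0$. If $s$ is large and $\log n\ge(2h+\epsilon)s$, then*

$$c_\epsilon\frac s{\sqrt n}\le\inf_{\tilde\beta}E|\tilde\beta-\beta^0|\le E|\hat\beta-\beta^0|\le C\frac s{\sqrt n}.$$

*(b) Suppose $V>0$ and $\frac12\log n=hs+t\sqrt{Vs}+o(\sqrt s)$ for a fixed $t\ge C$. Then*

$$\liminf_{s\to\infty}\sqrt{n/s}\ \inf_{\tilde\beta}E|\tilde\beta-\beta^0|\ge ce^{t^2/4}.$$

In the range of part (a), independent genotypes are therefore as hard, up to constants, as any design allowed by A1. This is compatible with exact recovery at a fixed $\theta$, because events of small probability can dominate a mean.

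## 5. Discussion

In model (1), the density assumption is not needed for root-$n$ estimation, but it affects how the error depends on dimension. Between $\sqrt{d/n}$ and $d/\sqrt n$, every order is the optimal rate for some design when $n\ge e^{Cd}$.

We have not shown that Theorem 1 is sharp when $d$ is a power of $n$, and we have no upper bound matching Corollary 2(b). It would also be useful to have confidence sets that adapt to the weight of the rare covariate values.

## Appendix: Proofs

We write $|\Theta|$ for the volume of $\Theta$, $\Theta_a$ for its $a$-neighborhood, and $\|\cdot\|_*$ for the nuclear norm.

### A.1. Smoothing and a Change of Variables

We treat the population and the sample together. Each is a measure $P$ on patients $\omega$, who carry a vector $z$ and a weight $\mu_\theta=f_\omega(\theta'z)$.

- For the population, $\omega=(x,a)$, $z=ax$ and $f_\omega(t)=Eg\{b(x)+t+e\}$.
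- For the sample, $\omega=i$ has mass $1/n$, $z=Z_i$ and $f_i(t)=g\{b(X_i)+t+e_i\}$.

These objects do not depend on $\theta$. Put $\dot\mu_\theta=f'_\omega(\theta'z)$. Call $P$ *regular* if, for all unit $v$, all $\beta$ and all $|\theta|\le3$,

$$P(v'z)^2\le C,\qquad P(v'z)_+\ge c,\qquad P[\dot\mu_\theta1\{\beta'z\le0\}(v'z)^2]\ge c.$$

By A1, the Paley–Zygmund inequality and the symmetry of $Z$, the events

$$\{v'Z\ge c\},\qquad\{|v'Z|\ge c,\ \beta'Z\le0,\ |\theta'Z|\le C,\ |e|\le C\}$$

have probabilities bounded below. Hence the population is regular.

These events form classes of VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality, their empirical probabilities are uniformly bounded below except with probability $e^{-cn}$. By the matrix Chernoff inequality (Tropp, 2012), $n^{-1}\sum Z_iZ_i'\preceq CI$ except with probability $de^{-cn/d}$. So the sample is regular except with probability $n^{-4}$. On the ball $|\beta|\le n$, losses and squared errors are $O(n^2)$, so this exception is negligible in our upper bounds.

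For $0<\delta\le c$, let $\ell_\delta(t)=\delta\log(1+e^{t/\delta})$, so that $t_+\le\ell_\delta(t)\le t_++\delta$. Put

$$Q^\delta_\theta(\beta)=P[\mu_\theta\ell_\delta(1-\beta'z)],\qquad u=\ell_\delta'(1-\beta'z)\in(0,1).$$

We perturb this problem in two ways. A *tilt* is a vector $\gamma\in\mathbb R^d$. A *reweighting* is a function $\varphi(\omega,y)\in[0,1]$, continuous in $y\in[0,1]$. Define

$$\tilde u=u+\int_0^u\varphi(\omega,y)\,dy,\qquad\bar\varphi=\int_0^1\varphi(\omega,y)\,dy,\qquad r=|\gamma|+\sup_{|v|=1}P[\bar\varphi(1+|v'z|)].$$

Consider the equation

$$P[\mu_\theta\tilde uz]+\gamma=0. \tag{2}$$

When $\varphi=0$, it characterizes the minimizer of $Q_\theta^\delta(\beta)-\gamma'\beta$. The associated matrices are

$$H=\delta^{-1}P[\mu_\theta u(1-u)\{1+\varphi(\omega,u)\}zz'],\qquad M=P[\dot\mu_\theta\tilde uzz'],\qquad J=H^{-1}.$$

**Lemma 1.** *Let $P$ be regular and $r\le c$. The following hold uniformly in $\delta$.*

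*(a) For $|\theta|\le3$, equation (2) has a unique solution $\beta$, with $|\beta|\le C$ and $cI\preceq M\preceq CI$. The map $\theta\mapsto\beta$ is injective, $\nabla_\theta\beta=JM$ and $\nabla_\gamma\beta=J$. In particular, $d\theta=(\det H/\det M)\,d\beta$.*

*(b) For $0\le a\le1/2$, $\int_{\Theta_a}\operatorname{tr}J\,d\theta\le Cde^{ad}|\Theta|$.*

*(c) Suppose $\beta$ solves (2) at $\theta\in\Theta$ with tilt $\gamma$ and no reweighting. Then it solves (2) with reweighting $\varphi$ and no tilt at some $\tilde\theta$ with $|\tilde\theta-\theta|\le Cr$. If $\tilde H,\tilde M$ are the matrices of the second problem, then $\det\tilde M\le e^{Crd}\det M$.*

*Proof.* (a) The negative of the left side of (2) is the gradient in $\beta$ of a function with Hessian $H\succ0$. We have $u\ge1/2$ when $\beta'z\le0$, and $u(\beta'z)_+\le C$ always. So the inner product of this gradient with $\beta$ is at least $(c-Cr)|\beta|-C$. This gives existence, uniqueness and boundedness.

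Regularity gives the bounds on $M$ at every $\beta$. For fixed $\beta$, the left side of (2) is the gradient in $\theta$ of a function with Hessian $M\succeq cI$, which gives injectivity. The derivatives follow from the implicit function theorem.

(b) We have $c\operatorname{tr}J\le\operatorname{tr}(JM)=\operatorname{div}_\theta\beta$. Apply the divergence theorem, noting that $|\beta|\le C$ and that $\partial\Theta_a$ has area at most $Cde^{ad}|\Theta|$.

(c) At $(\theta,\beta)$, the left side of the second equation has norm at most $Cr$. Strong convexity in $\theta$ gives a zero $\tilde\theta$ within distance $Cr$. Since $|z|^2\le B^2d$,

$$\|\tilde M-M\|_*\le Cd\,P[\bar\varphi+|(\tilde\theta-\theta)'z|]\le Crd.$$

Finally, $\log\det\tilde M-\log\det M\le\operatorname{tr}\{M^{-1}(\tilde M-M)\}\le Crd$. ∎

### A.2. Proof of Theorem 1 and Corollary 1

Stability under random linear perturbations is familiar from online learning (Kalai & Vempala, 2005; Abernethy et al., 2014). Lemma 1 lets the randomness of $\theta$ play that role. Write $\beta(\theta,\gamma)$ for the solution of (2) with $\varphi=0$.

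**Lemma 2.** *Let $P$ be regular. There is a matrix $\bar J\succeq0$ with $\operatorname{tr}\bar J\le Cd$ such that*

$$E_\theta\,\gamma'\{\beta(\theta,\gamma)-\beta(\theta,0)\}\le\gamma'\bar J\gamma\qquad\text{for }|\gamma|\le cd^{-2}. \tag{3}$$

*For almost every $\theta$, the unsmoothed objective $Q_\theta$ has a unique minimizer $\beta^0$, and $\beta(\theta,0)\to\beta^0$ as $\delta\to0$. For $0<a\le cd^{-5/2}$ there is $W_a(\theta)\ge0$ with $E_\theta W_a\le Cda^2$ and*

$$\tfrac a3|\beta-\beta^0|\le Q_\theta(\beta)-Q_\theta(\beta^0)+W_a\qquad\text{for all }\beta. \tag{4}$$

*Proof.* Apply Lemma 1(c) with $\varphi=0$. Then $\mu_{\tilde\theta}/\mu_\theta=1+O(d^{-3/2})$ uniformly over patients, so $\tilde H$ lies between $(1\pm1/d)H$. Changing variables from $\theta$ to $\beta$ and then to $\tilde\theta$ gives

$$E_\theta J(\theta,\gamma)\preceq\bar J:=\frac C{|\Theta|}\int_{\Theta_{1/d}}J(\theta,0)\,d\theta.$$

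Lemma 1(b) bounds the trace of $\bar J$. Integrating along the segment from $0$ to $\gamma$ gives (3).

For any $\beta$, put $D=\beta-\beta(\theta,0)$. Optimality of the tilted and untilted solutions yields

$$(\gamma'D)_+\le Q^\delta_\theta(\beta)-\min Q^\delta_\theta+\gamma'\{\beta(\theta,\gamma)-\beta(\theta,0)\}.$$

Average over $\gamma$ uniform on $\{-a,a\}^d$. Khintchine's inequality gives $E(\gamma'D)_+\ge a|D|/3$. With (3), this proves (4) for the smoothed problem.

Applying the smoothed inequality to minimizers of $Q_\theta$ shows that their set has mean diameter at most $C(da+\delta/a)$. Letting $\delta\to0$ and then $a\to0$ gives uniqueness. Convergence follows from boundedness and uniform convergence of the objectives. Fatou's lemma then gives (4), with $W_a$ the lower limit of its smoothed versions along a sequence $\delta\to0$. ∎

*Proof of Theorem 1.* We use a leave-one-out argument, as in Bousquet & Elisseeff (2002). Add an independent patient $n+1$, and write $Z=Z_{n+1}$ and $L(\beta)=R_{n+1}\ell_\delta(1-\beta'Z)$. Let $\hat\beta_\delta$ and $\beta^+$ be the minimum-norm minimizers over $|\beta|\le n$ of the smoothed losses of $n$ and $n+1$ patients. Independence and exchangeability give

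$$EL(\hat\beta_\delta)=EQ^\delta_\theta(\hat\beta_\delta),\qquad EL(\beta^+)\le EQ^\delta_\theta(\beta^0),$$

where $Q^\delta_\theta$ refers to the population.

Suppose the first $n$ patients form a regular sample, and let $\beta(\theta,\gamma)$ refer to that sample. The ball constraints are inactive by the argument for Lemma 1(a). The first-order condition shows that $\beta^+=\beta(\theta,tZ/n)$ for some $t\in[0,B]$. Since $J\succeq0$, the function $t\mapsto Z'\beta(\theta,tZ/n)$ is nondecreasing. Hence

$$L(\hat\beta_\delta)-L(\beta^+)\le BZ'\{\beta(\theta,BZ/n)-\beta(\theta,0)\}.$$

By (3), the average of the right side over $\theta$ is at most $B^2Z'\bar JZ/n$. The matrix $\bar J$ is independent of $Z$, so the full expectation is at most $Cd/n$.

Let $\delta\to0$, using Lemma 2 for the sample, to obtain the first bound. The second follows from (4) for the population with $a=n^{-1/2}$. ∎

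*Proof of Corollary 1.* Let $Y$ have mean zero. Conditioning on whether $Y>0$ and applying Jensen's inequality shows that $Y$ dominates, in convex order, the symmetric variable with values $\pm EY_+$. Apply this to $Y=D_2'X^+$, for which $EY_+\ge c|D_2|$ with $c$ depending on the law of $X^+$. With $e_0$ the intercept direction,

$$Q(\beta^0+D_1,D_2)\ge\tfrac12\sum_\pm Q(\beta^0+D_1\pm c|D_2|e_0).$$

Thus (4) holds in the enlarged model with $ca$ in place of $a/3$.

The function $Q_n-Q$ has Lipschitz constant $\zeta_n=O_p(n^{-1/2})$, because its gradients are bounded empirical processes indexed by halfspaces. Let $D$ be the error of the penalized minimizer. Then

$$(ca-\zeta_n)|D|\le W_a+\operatorname{pen}(\beta^0,0)-\operatorname{pen}\{(\beta^0,0)+D\}.$$

The SCAD penalty is $O(\lambda_n^2)$. Taking $a$ fixed and arbitrarily small gives $D=o_p(1)$. The penalty is eventually flat near the nonzero coefficients, so the penalty difference is nonpositive with probability tending to one. Taking $a$ to be a large multiple of $n^{-1/2}$ now gives $D=O_p(n^{-1/2})$.

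Near zero the penalty has slope $\lambda_n\gg\zeta_n$. Setting any falsely selected coefficients to zero would therefore decrease the objective. ∎

### A.3. Proof of Theorem 2

In this subsection $P$ is the population, and $\beta(\theta)$, $H$, $M$ and $J$ refer to the smoothed, unperturbed problem. We first show that the total sensitivity is of order $d$.

**Lemma 3.** *For $\theta\in\Theta$, $|\beta(\theta)|\ge c$. For $1\le\rho\le2$, the average of $\operatorname{tr}J$ over the sphere $|\theta|=\rho$ is at least $cd$.*

*Proof.* The map $m(\theta)=P[\mu_\theta z]$ is odd, and its Jacobian lies between $cI$ and $CI$ on $|\theta|\le3$. Hence $c\le|m|\le C$ on $\Theta$. Also

$$Q_\theta(\beta)=Q_\theta(0)-m'\beta+P[\mu_\theta(\beta'z-1)_+].$$

Since $(t-1)_+\le t^2/4$, evaluating at a small multiple of $m$ gives $\min Q_\theta\le Q_\theta(0)-c$. For small $\delta$ it follows that $m(\theta)'\beta(\theta)\ge c$. This proves the first claim.

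For the second we use the Maurey–Pisier rotation argument (Pisier, 1986). Let $(\theta,\theta^\perp)$ be a uniform orthogonal pair of vectors of length $\rho$. Put

$$\theta_t=\theta\cos t+\theta^\perp\sin t,\qquad w=d\theta_t/dt,\qquad\psi(t)=E\{m(\theta)'\beta(\theta_t)\}.$$

Then $\psi(0)\ge c$, and $\psi(\pi/2)=0$ because $m$ is odd.

Given $\theta_t$, the vector $w$ is uniform on a sphere of radius $\rho$ in $d-1$ dimensions, and $\theta=\theta_t\cos t-w\sin t$. By the Poincaré inequality, a 1-Lipschitz function of $w$ has variance at most $\rho^2/(d-2)$. By Cauchy–Schwarz, $E\{w\,m(\theta)'\mid\theta_t\}$ therefore has operator norm at most $C/d$. Hence

$$|\psi'(t)|\le(C/d)E\|JM\|_*\le(C/d)E\operatorname{tr}J.$$

Integrating over $t$ proves the claim. ∎

Put $\kappa=d^3n^{-1/2}$. Let $\Pi(\theta)$ project onto the eigenvectors of $\delta H(\theta)$ with eigenvalues below $\kappa$, and let $k(\theta)$ be its rank. The next lemma shows that there are few such directions, even when $\theta$ is weighted by its sensitivity.

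**Lemma 4.** *There is $C_0$ with the following property. For every $\alpha>0$, there are $K$ and $c_0$ such that, under A1–A2 with $1/d\le\eta\le c_0$,*

$$E_\theta[\operatorname{tr}J\,1\{k>K\eta d\}]\le\alpha d.$$

*Proof.* Let $F=(\omega_1,\dots,\omega_{d-1})$ be a list of patients, and let $\operatorname{vol}F$ be the $(d-1)$-dimensional volume spanned by their vectors. Put $a(\omega)=\mu_\theta u(1-u)/\delta$. The Cauchy–Binet formula gives

$$\det H\cdot\operatorname{tr}J=\frac1{(d-1)!}\int\prod_ia(\omega_i)\,(\operatorname{vol}F)^2\,dP^{d-1}. \tag{5}$$

This is the identity behind volume sampling (Deshpande et al., 2006). Identify $\theta$ with $\beta\in\beta(\Theta)$. By Lemma 1(a), the measure $\operatorname{tr}J\,d\theta/|\Theta|$ is the marginal of

$$d\nu=\frac{\prod_ia(\omega_i)\,(\operatorname{vol}F)^2}{|\Theta|\,(d-1)!\,\det M}\,d\beta\,dP^{d-1}.$$

Each factor $u(1-u)/\delta$ is a probability density in $\beta'z_i$. Integrating over the span of $F$, and over a bounded interval in the normal direction, gives $\int\prod_ia(\omega_i)\,d\beta\le C^d/\operatorname{vol}F$. Since $|\Theta|\ge(c/\sqrt d)^d$, the marginal of $F$ satisfies

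$$d\nu(F)\le C^d\frac{\operatorname{vol}F}{d^{(d-1)/2}}\,dP^{d-1}\le(CB)^d\,dP^{d-1}. \tag{6}$$

We establish three properties of $F$.

*(i) Outside $\nu$-mass $e^{-d}$, $\sup_{|v|=1}\sum_i|v'z_i|\le C_1d$.* By A1 and a $1/2$-net of size $5^d$, the complementary event has $P^{d-1}$-probability at most $10^de^{-C_1d/(2B)}$. Use (6) and take $C_1$ large.

*(ii) Outside $\nu$-mass $e^{-d}$, at most $\eta d$ singular values of $(z_1,\dots,z_{d-1})/\sqrt d$ are below $e^{-C_2/\eta}$.* The squared singular values sum to at most $B^2d$. Since $x\le e^{x^2/2}$, the product of any subset of them is at most $e^{B^2d/2}$. Failure of (ii) thus implies $\operatorname{vol}F/d^{(d-1)/2}\le e^{(B^2/2-C_2)d}$. Use the first bound in (6) and take $C_2$ large.

*(iii) Few patients in $F$ are weak.* Call a patient *weak* if the covariate value is rare or $u(1-u)\le\eta$. Let $N_F$ count the weak members of $F$.

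Choose $\varphi=1$ for rare patients. For the others, choose $\varphi$ equal to 1 where $y(1-y)\le\eta$, with $\bar\varphi\le8\eta$. By A1–A2, $r\le C\eta$, so Lemma 1(c) applies. Let $\tilde a=\mu_{\tilde\theta}u(1-u)(1+\varphi)/\delta$. We have $\mu_\theta\le\mu_{\tilde\theta}\exp\{B|(\tilde\theta-\theta)'z|\}$. On the event in (i), therefore,

$$\frac{2^{N_F}\prod_ia(\omega_i)}{\det M}\le e^{C\eta d}\frac{\prod_i\tilde a(\omega_i)}{\det\tilde M}.$$

Apply (5) to the reweighted problem, change variables from $\beta$ to $\tilde\theta\in\Theta_{C\eta}$, and use Lemma 1(b). This gives

$$\int_{\text{(i)}}2^{N_F}\,d\nu\le Cde^{C\eta d}.$$

Since $\eta d\ge1$, for large $K$ the part of (i) on which $N_F>(K-2)\eta d$ has mass at most $\alpha d/2$.

Now take $F$ with $\operatorname{vol}F>0$ that satisfies (ii) and $N_F\le(K-2)\eta d$. Its members that are not weak are distinct atoms of mass at least $q_n(\eta)/2$, with $u(1-u)\ge1/d$. Hence

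$$\delta H\succeq\frac{q_n(\eta)}{2d}\sum_{\omega_i\text{ not weak}}z_iz_i'.$$

By (ii) and interlacing, at most $1+\eta d+N_F\le K\eta d$ eigenvalues of $\delta H$ are below $q_n(\eta)e^{-2C_2/\eta}/2$. With $C_0=2C_2+1$, this level is at least $\kappa$. The excluded mass is at most $2e^{-d}+\alpha d/2$, which is at most $\alpha d$ when $c_0$ is small. ∎

Small changes in $\theta$ move the solution almost entirely within these few directions.

**Lemma 5.** *Let $\theta_1,\theta_2\in\Theta$ with $|\theta_1-\theta_2|\le C\sqrt{d/n}$, and put $D=\beta(\theta_2)-\beta(\theta_1)$. Then*

$$|\{I-\Pi(\theta_1)\}D|\le C|D|/d+o_\delta(1),$$

*where $o_\delta(1)\to0$ uniformly as $\delta\to0$ with $n$ and $d$ fixed.*

*Proof.* For $u=\ell'_\delta(t)$, we have $\ell_\delta(t)\le ut+\delta$ and $u(1-u)|t|\le\delta$. Therefore

$$\ell_\delta(t+x)-\ell_\delta(t)-ux\ge(t+x)_+-u(t+x)-\delta\ge u(1-u)|x|-2\delta.$$

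Take $x=-D'z$ and use the first-order condition at $\theta_1$. Since $Q^\delta_{\theta_1}-Q^\delta_{\theta_2}$ is $C|\theta_1-\theta_2|$-Lipschitz, optimality at $\theta_2$ gives

$$P[\mu_{\theta_1}u(1-u)|D'z|]-C\delta\le Q^\delta_{\theta_1}\{\beta(\theta_2)\}-Q^\delta_{\theta_1}\{\beta(\theta_1)\}\le C\sqrt{d/n}\,|D|.$$

Using $|D'z|\le B\sqrt d\,|D|$, we obtain

$$\kappa|(I-\Pi)D|^2\le D'(\delta H)D\le Cdn^{-1/2}|D|^2+o_\delta(1).$$

Dividing by $\kappa$ completes the proof. ∎

*Proof of Theorem 2.*

*Step 1: reduction to increments.* The event $G=\{\sum Z_iZ_i'\preceq CnI\}$ is independent of $\theta$ and has probability at least $1/2$. Put $\sigma^2=1/(Cn)$ and $Y\sim N(\theta,\sigma^2I)$. Let $\mathbf Z$ have rows $Z_i'$. On $G$, the vector $(\theta'Z_i+e_i)_{i\le n}$ can be simulated as $\mathbf ZY+N(0,I-\sigma^2\mathbf Z\mathbf Z')$. So, conditionally on $G$, any estimator can be simulated from $Y$.

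Let $\theta^*$ be a conditionally independent copy of $\theta$ given $Y$. By the triangle inequality, it suffices to show that

$$E|\beta^0(\theta^*)-\beta^0(\theta)|\ge c\sqrt{d/(\eta n)}. \tag{7}$$

The density of $Y$ is at most $1/|\Theta|$. Hence the density of $(\theta,\theta^*)$ on $\Theta^2$ is at least $1/|\Theta|$ times the $N(0,2\sigma^2I)$ density at $\theta^*-\theta$. That Gaussian vector has length of order $\sqrt{d/n}$ with probability at least $1/2$.

We may therefore fix $\tau\asymp n^{-1/2}$ and let $\Delta$ be uniform on the sphere of radius $\tau\sqrt d\le1/d$, independent of $\theta$. Let $E'$ denote expectation restricted to $1+1/d\le|\theta|\le2-1/d$. Put $D=\beta(\theta+\Delta)-\beta(\theta)$. By Lemma 2 and bounded convergence, (7) follows from

$$E'|D|\ge c\tau\sqrt{d/\eta}-o_\delta(1). \tag{8}$$

*Step 2: the increment is correlated with $\Delta$.* By the divergence theorem, $E_\Delta(\Delta'D)$ equals $\tau^2$ times the average of $\operatorname{div}\beta$ over the ball of radius $\tau\sqrt d$ about $\theta$. We have $\operatorname{div}\beta\ge c\operatorname{tr}J\ge0$. The shell $1+2/d\le|\theta|\le2-2/d$ has volume at least $c|\Theta|$. Lemma 3 thus gives

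$$E'(\Delta'D)\ge c_1d\tau^2. \tag{9}$$

*Step 3: the increment must be long.* Put $\theta_t=\theta+t\Delta$ and $T=L\tau\sqrt{\eta d}$, with $L$ to be chosen. Let $S=\int_0^1|\nabla\beta(\theta_t)\Delta|\,dt$ be the length of the solution path. We claim that

$$\Delta'D\le T|D|+\frac{C\tau S}{\sqrt d}+o_\delta(1)+\int_0^1|\Delta'\nabla\beta(\theta_t)\Delta|\,1\{|\Pi(\theta_t)\Delta|>T\}\,dt. \tag{10}$$

If the indicator equals one for every $t$, the integral alone bounds $\Delta'D$. Otherwise choose $t$ with $|\Pi(\theta_t)\Delta|\le T$. Applying Lemma 5 from $\theta_t$ to both endpoints gives $|\{I-\Pi(\theta_t)\}D|\le CS/d+o_\delta(1)$. The first three terms then bound $\Delta'D$. This proves (10).

Take $E'$ in (10). For fixed $t$ and $\Delta$, substitute $\theta_t$ for $\theta$ and enlarge the domain to $\Theta$, which is valid because the integrands are nonnegative. Lemma 1(b) gives

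$$E'S\le C\tau E_\theta\operatorname{tr}J\le C\tau d.$$

For fixed $\theta$, the singular value decomposition and the fourth moments of $\Delta$ give

$$\{E_\Delta(\Delta'JM\Delta)^2\}^{1/2}\le C\tau^2\|JM\|_*\le C\tau^2\operatorname{tr}J.$$

Markov's inequality gives $P_\Delta(|\Pi\Delta|>T)\le k/(L^2\eta d)$. By Cauchy–Schwarz, Lemma 1(b) and Lemma 4, the last term of (10) has expectation at most $Cd\tau^2(\alpha+\sqrt K/L)$. Combining this with (9),

$$c_1d\tau^2\le L\tau\sqrt{\eta d}\,E'|D|+Cd\tau^2\left(d^{-1/2}+\alpha+\sqrt K/L\right)+o_\delta(1).$$

Choose $\alpha$ small, then $L$ large, and finally $c_0$ small so that $d\ge1/c_0$ is large. This proves (8). ∎

### A.4. Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* The mixture satisfies A1, possibly with a larger $B$. Under $P_S$, we have $E(1-\beta'Z)_+=f(|\beta|)$, where

$$f'(t)=E[Z^{(1)}1\{Z^{(1)}>1/t\}],\qquad f''(t)=t^{-3}p_d(1/t).$$

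Here $Z^{(1)}$ is one coordinate of $Z$ and $p_d$ is its density. As $d\to\infty$, $p_d$ converges locally uniformly to the normal density. For $d\ge C$, the Hessian of $f(|\beta|)$, whose eigenvalues are $f''(t)$ and $f'(t)/t$, is therefore at least $c'I$ on $c/2\le|\beta|\le2C$.

Since $\mu_\theta\ge1$, the function $Q_\theta(\beta)-\eta f(|\beta|)$ is convex. Lemmas 1 and 3 give $c\le|\beta^0|\le C$. Hence

$$Q_\theta(\beta)-Q_\theta(\beta^0)\ge c\eta|\beta-\beta^0|^2$$

on a ball of constant radius about $\beta^0$. By convexity it holds, with a smaller constant, for all $|\beta|\le C$. A regular sample has $|\hat\beta|\le C$, so Theorem 1 gives the upper bound.

Under the additional assumptions, A2 holds with $2\eta$, and so (7) holds. The posterior mean given $Y$ minimizes squared error. Therefore

$$E|\beta^0(\theta^*)-\beta^0(\theta)|^2\le2E(|\hat\beta-\beta^0|^2\mid G)\le Cd/(\eta n).$$

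By the Paley–Zygmund inequality, $|\beta^0(\theta^*)-\beta^0(\theta)|\ge c\sqrt{d/(\eta n)}$ with probability at least $c$. An estimator simulated from $Y$ has the same joint law with $\theta$ as with $\theta^*$. The triangle inequality completes the proof. ∎

*Proof of Corollary 2.* Linear forms in $X$ are sub-Gaussian, so A1 holds. Also $-\log q(X)$ is a sum of $s$ bounded i.i.d. terms with mean $h$ and variance $V$.

(a) Take $\eta=K_\epsilon/d$ with $K_\epsilon=\max(1,8C_0/\epsilon)$. For large $s$, $q_n(\eta)\le e^{-(h+\epsilon/4)s}$. By Hoeffding's inequality, rare values have exponentially small total probability, so A2 follows from Cauchy–Schwarz. Apply Theorems 1 and 2.

(b) For any fixed $\eta$, the central limit theorem shows that the probability of a rare value tends to $\pi_t=1-\Phi(t)$, where $\Phi$ is the standard normal distribution function. By sub-Gaussianity, the left side of A2 is eventually at most $C\pi_t\sqrt{\log(e/\pi_t)}\le C'e^{-t^2/2}$. Apply Theorem 2 with $\eta=C'e^{-t^2/2}$. ∎
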